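\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{a4wide}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\F}{\mathcal F}
\newcommand{\Leb}{\operatorname{Leb}}

\begin{document}
\title{\bf On the Brownian approximation of stopped martingale sums: tight errors and a Dambis--Dubins--Schwarz theorem with jumps}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\textsc{Abstract:} We couple an arbitrary real martingale sequence with one Brownian motion, run at its quadratic variation, and bound the integrated error in terms of the increments alone. For a square integrable c\`adl\`ag martingale, the two paths are \emph{equal} outside a set of clock times whose expected length is at most a universal constant times the expected sum of the squared jumps. This is optimal, up to the constant, for every such martingale. For stationary ergodic martingale differences with finite nonzero variance, the error is bounded in probability uniformly in time. For Ibragimov's stopped sums it exceeds $x$ with probability at most $Cy/x$ at every time, provided that the conditional variances have a divergent sum and that the conditional third absolute moments are at most $y$ times these variances.

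\begin{center}\bf Sur l'approximation brownienne des sommes arr\^et\'ees de diff\'erences de martingale\end{center}

\textsc{R\'esum\'e:} Toute martingale r\'eelle c\`adl\`ag de carr\'e int\'egrable, param\'etr\'ee par sa variation quadratique, co\"incide avec un mouvement brownien hors d'un ensemble dont la longueur moyenne est comparable \`a l'esp\'erance de la somme des carr\'es des sauts. Pour des diff\'erences de martingale stationnaires et ergodiques de variance finie non nulle, l'erreur reste born\'ee en probabilit\'e.

\section{Introduction}

Let $(X_k)_{k\ge1}$ be a real martingale difference sequence on $(\Omega,\F,\PP)$ for a filtration $(\F_k)_{k\ge0}$. Thus $X_k$ is integrable and $\F_k$-measurable, and $\E\{X_k|\F_{k-1}\}=0$. For $n\ge0$ and $t\ge0$ put
$$S_n=\sum_{k=1}^nX_k,\qquad Q_n=\sum_{k=1}^nX_k^2,\qquad \tau(t)=\inf\{k:\ Q_k>t\}.$$
When the $X_k$ are square integrable, put also
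$$\sigma_{k-1}^2=\E\{X_k^2|\F_{k-1}\},\qquad V_n=\sum_{k=1}^n\sigma_{k-1}^2,\qquad \nu(t)=\inf\{k\ge0:\ V_{k+1}\ge t\}.$$
Brownian motions are standard. They may be defined on an extension of $\Omega$ and need not be adapted. The letter $C$ denotes universal constants.

A stationary ergodic martingale difference sequence with finite variance satisfies the central limit theorem (Billingsley (\cite{Bi}, 1961), Ibragimov (\cite{Ib}, 1963)). No rate of convergence holds in this class, even for bounded variables (El Machkouri and Voln\'y (\cite{EV}, 2004)). Stopping restores a rate. For bounded differences with $V_\infty=\infty$, Ibragimov showed that $S_{\nu(n)}/\sqrt n$ is at Kolmogorov distance $O(n^{-1/4})$ from the normal law. Ouchti (\cite{Ou}, 2005) extended this, up to a factor involving $\E Y_{\nu(n)}^4$, to sequences satisfying
\begin{equation}\label{O}
\E\{|X_k|^3|\F_{k-1}\}\le Y_{k-1}\sigma_{k-1}^2\quad\text{a.s.},\qquad (Y_k)\text{ adapted, positive and nondecreasing}.
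\end{equation}
Sharper Kolmogorov bounds, when the total conditional variance is constant, are due to Bolthausen (\cite{Bo}, 1982) and El Machkouri and Ouchti (\cite{EO}, 2007). For Wasserstein distances see Dedecker, Merlev\`ede and Rio (\cite{DMR}, 2022) and Fang, Koike and Su (\cite{FKS}, 2026). For i.i.d.\ variables with four moments, $S_n$ is even at bounded $L^2$ distance from a normal variable (Rio (\cite{Ri}, 2009)). In all these results each $n$ has its own normal variable.

In the classical approximations by a single Brownian motion $B$, the error grows with time. The Skorokhod embedding (Strassen (\cite{St}, 1967), Monroe (\cite{Mo}, 1972)) gives $S_n=B(T_n)$, but $T_n$ is not a function of the martingale, and replacing it by $V_n$ or $Q_n$ typically costs at least $n^{1/4}$. For i.i.d.\ variables, the theory of Koml\'os, Major and Tusn\'ady (\cite{KMT}, 1976) gives the almost sure error $o(n^{1/p})$ under a moment of order $p>2$, and $O(\log n)$ under an exponential moment. The first rate extends to weakly dependent functions of i.i.d.\ sequences (Berkes, Liu and Wu (\cite{BLW}, 2014), Li and Wu (\cite{LW}, 2026)). By contrast, a \emph{continuous} martingale $M$ is exactly $B([M])$, by the theorem of Dambis (\cite{Da}, 1965) and Dubins and Schwarz (\cite{DS}, 1965).

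We show that this exact representation largely survives jumps: a jump of size $u$ spoils it only for an expected clock time of order $u^2$. Errors therefore do not accumulate. Under the hypotheses of Billingsley and Ibragimov alone we obtain $S_{\tau(t)}=B(t)+O_\PP(1)$. Under (\ref{O}), with $Y$ bounded and $V_\infty=\infty$, we obtain $S_{\nu(t)}=B(t)+O_\PP(1)$. The proof uses two classical ideas. The differences are replaced by Gaussian ones one at a time, as in the method of Lindeberg and L\'evy, and each replacement is realized on whole paths by a maximal coupling in the sense of Griffeath \cite{Gr} and Goldstein \cite{Go}.

\section{Main results}

Let $\mathcal K$ be the class of nondecreasing concave functions $f$ on $[0,\infty)$ with $f(0)=0$. A jump at $0$ is allowed. For $f\in\mathcal K$ put
$$\Psi_f(u)=u^2\int_1^\infty f(|u|v)\,\frac{dv}{v^2}.$$
Our first theorem makes no assumption on the martingale.

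\begin{theorem}\label{T1}
For every martingale difference sequence there is a Brownian motion $B$ such that, for every stopping time $N\le\infty$ and every $f\in\mathcal K$,
\begin{equation}\label{main}
\E\int_0^{Q_N}f\bigl(|S_{\tau(t)}-B(t)|\bigr)\,dt\le C\,\E\sum_{k=1}^N\Psi_f(X_k).
\end{equation}
In particular, for $0<\delta<1$,
$$\E\int_0^{Q_N}|S_{\tau(t)}-B(t)|^\delta\,dt\le\frac C{1-\delta}\,\E\sum_{k=1}^N|X_k|^{2+\delta}.$$
\end{theorem}

In continuous time, the continuous part of the martingale costs nothing. We assume the usual conditions on the filtration.

\begin{theorem}\label{T2}
Let $(M_s)_{s\ge0}$ be a real c\`adl\`ag martingale with $M_0=0$ and $\E M_s^2<\infty$ for all $s$, and let $\tau(t)=\inf\{s:\ [M]_s>t\}$. There is a Brownian motion $B$ such that, for every stopping time $T\le\infty$ and every $f\in\mathcal K$,
\begin{equation}\label{cont}
\E\int_0^{[M]_T}f\bigl(|M_{\tau(t)}-B(t)|\bigr)\,dt\le C\,\E\sum_{s\le T}\Psi_f(\Delta M_s).
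\end{equation}
Moreover,
\begin{equation}\label{dds}
\E\sum_{s\le T}(\Delta M_s)^2\ \le\ \E\Leb\bigl\{t<[M]_T:\ M_{\tau(t)}\ne B(t)\bigr\}\ \le\ C\,\E\sum_{s\le T}(\Delta M_s)^2,
\end{equation}
and the left inequality holds for every coupling of $M$ with a Brownian motion.
\end{theorem}

For continuous $M$, (\ref{dds}) is the Dambis--Dubins--Schwarz representation. The next result needs neither mixing nor more than two moments.

\begin{theorem}\label{T3}
Let $(X_k)$ be a strictly stationary ergodic martingale difference sequence with $0<\E X_1^2<\infty$. There is a Brownian motion $B$ such that both families
$$\bigl(S_n-B(X_1^2+\dots+X_n^2)\bigr)_{n\ge0}\qquad\text{and}\qquad\bigl(S_{\tau(t)}-B(t)\bigr)_{t\ge0}$$
are tight.
\end{theorem}

For the stopped sums of Ibragimov and Ouchti we obtain a tail bound that does not depend on time.

\begin{theorem}\label{T4}
Let $(X_k)$ be square integrable martingale differences satisfying $(\ref{O})$, with $V_\infty=\infty$ a.s. There is a Brownian motion $B$ such that, for all $t,x,y>0$,
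\begin{equation}\label{tail}
\PP\bigl(|S_{\nu(t)}-B(t)|>x,\ Y_{\nu(t)}\le y\bigr)\le\frac{Cy}x.
\end{equation}
\end{theorem}

Taking $Y$ constant gives the first corollary below. The second follows by letting $t\downarrow n$.

\begin{cor}\label{C1}
If $V_\infty=\infty$ and $\E\{|X_k|^3|\F_{k-1}\}\le y\,\sigma_{k-1}^2$ a.s.\ for all $k$ (the latter holds when $|X_k|\le y$), then, for one Brownian motion $B$ and all $x>0$,
$$\sup_{t>0}\PP(|S_{\nu(t)}-B(t)|>x)\le Cy/x.$$
\end{cor}

\begin{cor}\label{C2}
If $\sigma_{k-1}^2=1$ and $\E\{|X_k|^3|\F_{k-1}\}\le y$ a.s.\ for all $k$, then, for one Brownian motion $B$ and all $x>0$, we have $\sup_n\PP(|S_n-B(n)|>x)\le Cy/x$.
\end{cor}

The single value $x=y^{1/2}t^{1/4}$ in Corollary \ref{C1} gives back the Kolmogorov rate $t^{-1/4}$ of \cite{Ib,Ou}. Tightness cannot be strengthened to almost sure boundedness, even for the simple random walk (B\'artfai \cite{Ba}). Two further limitations appear already in the independent case.

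\begin{prop}\label{P}
Let the $X_k$ be i.i.d.\ with mean $0$ and variance $1$, and let $B$ be any Brownian motion on the same space.

(a) If $(S_n-B(n))$ is tight, then $\E\{X_1^2(\log^+|X_1|)^{1/2}\}<\infty$.

(b) If $\E|X_1|^3<\infty$ and $\E X_1^3\ne0$, then $\sup_n\E|S_n-B(n)|=\infty$.
\end{prop}

By (a), Theorem \ref{T3} is false with $V_n$ in place of $Q_n$. By (b), the function $1/x$ in the corollaries cannot be replaced by one that is integrable at infinity.

\medskip
\noindent\textbf{Example.} Let $X_k=a_{k-1}\zeta_k$. Here $(a_k)$ is adapted and square integrable, the $\zeta_k$ are adapted and identically distributed with mean $0$ and variance $1$, and $\zeta_k$ is independent of $\F_{k-1}$. If $(a_{k-1},\zeta_k)$ is stationary and ergodic with $\E a_0^2>0$, Theorem \ref{T3} applies, however long the memory of $(a_k)$. If instead $\sum a_k^2=\infty$ a.s.\ and $\E|\zeta_1|^3<\infty$, Theorem \ref{T4} applies with $Y_k=\E|\zeta_1|^3\max(1,|a_0|,\dots,|a_k|)$.

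\section{Proofs of the Theorems}

Let $\mathcal C$ be the space of continuous real functions on $[0,\infty)$, with locally uniform convergence and shifts $\theta_sw=w(s+\cdot)$. Let $\mathbb W_z$ be the law of Brownian motion started at $z$, and $\varphi_s$ the density of $N(0,s)$.

The clock $A$ is either $Q$ or, in the square integrable case, $V$. Put $\alpha_k=A_k-A_{k-1}$ and $\rho_k=\max(|X_k|,\sqrt{\alpha_k})$. Given Brownian motions $W_0,W_1,\dots$, define
$$B_k(t)=S_k+W_k\bigl((t-A_k)^+\bigr),\qquad B=B_0=W_0,\qquad U_k(s)=X_k+W_k\bigl((s-\alpha_k)^+\bigr).$$
So $B_k$ leaves the martingale at step $k$, and for $s\ge0$
\begin{equation}\label{hyb}
B_k(A_{k-1}+s)=S_{k-1}+U_k(s),\qquad B_{k-1}(A_{k-1}+s)=S_{k-1}+W_{k-1}(s).
\end{equation}
Let $D_k(s)=\{\theta_sU_k\ne\theta_sW_{k-1}\}$ be the event that $B_k$ and $B_{k-1}$ have not merged by time $A_{k-1}+s$. For a Borel function $g\ge0$ put
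$$J_k(s,g)=\E\bigl\{\bigl(g(U_k(s))+g(W_{k-1}(s))\bigr)I_{D_k(s)}\,\big|\,\F_{k-1}\bigr\}.$$
Conditional expectations are computed from regular conditional laws. Hence $s$ and the parameters of $g$ may be taken $\F_{k-1}$-measurable in the next lemma, from which all four theorems follow.

\begin{lemma}\label{L1}
On an extension of $\Omega$ one can choose the Brownian motions $W_k$ so that each $W_k$ is independent of $\F_k$ and, a.s., the following holds for all $k\ge1$ and $s>0$. If $A=Q$, then for every nonnegative nondecreasing concave $f$,
\begin{equation}\label{IQ}
J_k\bigl(s,f(|\cdot|)\bigr)\le C\,\E\Bigl\{f(|X_k|\vee\sqrt s)\min\Bigl(\frac{|X_k|}{\sqrt s},\frac{|X_k|^3}{s^{3/2}}\Bigr)\Big|\F_{k-1}\Bigr\}.
\end{equation}
If $A=V$, then with $g_s(z)=1+z^2/s$,
\begin{equation}\label{IV}
J_k(s,g_s)\le C\,\E\Bigl\{\min\Bigl(\frac{\rho_k^2}s,\frac{\rho_k^3}{s^{3/2}}\Bigr)\Big|\F_{k-1}\Bigr\}.
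\end{equation}
\end{lemma}

We use two known results.

\medskip
\noindent\emph{Maximal coupling} (Goldstein \cite{Go}). Two random sequences in a Polish space can be coupled so that, for every $n$, the probability that they differ at some index $\ge n$ equals the total variation distance $d_{TV}$ between the laws of the two sequences from index $n$ on.

\medskip
\noindent\emph{Stable compactness} (Jacod and M\'emin \cite{JM}). Let $E$ be Polish and let $\PP_n=\PP(d\omega)K_n(\omega,de)$ be probabilities on $\Omega\times E$ with tight second marginals. There are a subsequence and a probability $\widetilde\PP$ of the same form such that $\int G\,d\PP_n\to\int G\,d\widetilde\PP$ for every bounded $G$ that is measurable in $\omega$ and continuous in $e$.

\medskip
The first result extends to continuous processes $\xi,\xi'$ with values in a Polish space (see also \cite{SS}): there is a coupling with
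\begin{equation}\label{max}
\PP(\theta_s\xi\ne\theta_s\xi')=d_{TV}(\theta_s\xi,\theta_s\xi')\qquad\text{for all }s\ge0.
\end{equation}
Indeed, apply it to the paths cut into pieces of length $2^{-m}$, and take a weak limit point as $m\to\infty$. The set $\{\theta_s\xi\ne\theta_s\xi'\}$ is open, which gives ``$\le$'' for dyadic $s$. For general $s$, this set is the increasing union of the corresponding sets for dyadic $s'\downarrow s$, and the distance is nonincreasing in $s$. The inequality ``$\ge$'' holds for any coupling.

\subsection{Proof of the inequalities (\ref{IQ}) and (\ref{IV})}

Let $\mu_k$ be the conditional law of $(X_k,\alpha_k)$ given $\F_{k-1}$. For both clocks,
\begin{equation}\label{mom}
\int x\,\mu_k(dx,da)=\int(x^2-a)\,\mu_k(dx,da)=0.
\end{equation}
Let $P_{x,a}^s$ be the law of the path $x+W((s+\cdot-a)^+)$, where $W$ is a Brownian motion. Define the random signed measure
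$$\Gamma_k^s=\int P^s_{x,a}\,\mu_k(dx,da)-P_{0,0}^s.$$

\emph{Step 1. The inequalities hold with $\int g(w(0))\,|\Gamma_k^s|(dw)$ in place of $J_k(s,g)$.} Put $\rho=\max(|x|,\sqrt a)$ and
$$p=\varphi_s-x\varphi_s'+\tfrac12(x^2-a)\varphi_s'',\qquad R_{x,a}=P_{x,a}^s-\int p(z)\,\mathbb W_z\,dz.$$
By (\ref{mom}), $\Gamma_k^s=\int R_{x,a}\,d\mu_k$. Hence $|\Gamma_k^s|\le\int|R_{x,a}|\,d\mu_k$.

Suppose that $\rho\le\sqrt s/2$. Then $P_{x,a}^s=\int\varphi_{s-a}(z-x)\mathbb W_z\,dz$. By the heat equation, $p(z)$ is the value at $\lambda=1$ of the second order Taylor polynomial at $0$ of $\lambda\mapsto\varphi_{s-\lambda^2a}(z-\lambda x)$. On $[0,1]$ the third derivative of this function is at most $C\rho^3s^{-3/2}\varphi_{2s}(z)$ in modulus. Therefore
$$|R_{x,a}|\le C\frac{\rho^3}{s^{3/2}}\int\varphi_{2s}(z)\,\mathbb W_z\,dz.$$
If $\rho>\sqrt s/2$, we bound each term separately:
$$|R_{x,a}|\le P_{x,a}^s+C\Bigl(\frac\rho{\sqrt s}+\frac{|x^2-a|}s\Bigr)\int\varphi_{2s}(z)\,\mathbb W_z\,dz.$$
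Under $P_{x,a}^s$, the variable $w(0)$ has mean $x$ and variance at most $s$. So the integral of $g_s(w(0))$ against $|R_{x,a}|$ is at most $C\rho^3s^{-3/2}$ in the first case and $C\rho^2/s$ in the second. This gives the bound (\ref{IV}).

If $A=Q$, then $a=x^2$ for $\mu_k$-almost all $(x,a)$, so $\rho=|x|$ and the term $|x^2-a|/s$ vanishes. By Jensen's inequality and concavity,
$$\int f(|z|)\varphi_{2s}(z)\,dz\le2f(\sqrt s),\qquad\int f(|w(0)|)\,dP_{x,a}^s\le2f(|x|\vee\sqrt s).$$
This gives the bound (\ref{IQ}). For both clocks we also get $\E\|\Gamma_k^s\|\to0$ as $s\to\infty$, where $\|\Gamma\|$ is the mass of $|\Gamma|$.

\medskip
\emph{Step 2. One replacement.} Fix $k$. Let $W,W'$ be Brownian motions independent of $\F_k$, and let $U(s)=X_k+W((s-\alpha_k)^+)$. The measure $\mu_k$ is a random element of a Polish space. Couple the processes $s\mapsto(\mu_k,U(s))$ and $s\mapsto(\mu_k,W'(s))$ as in (\ref{max}). Their shifts by $s$ differ with probability at most $\frac12\E\|\Gamma_k^s\|$. This tends to $0$, so the two copies of $\mu_k$ coincide a.s.

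Given $\mu_k$, the laws of $\theta_sU$ and $\theta_sW'$ differ by $\Gamma_k^s$. Consequently
$$\PP(\theta_sU\ne\theta_sW'\,|\,\mu_k)\ge\tfrac12\|\Gamma_k^s\|.$$
Comparing expectations, we see that equality holds a.s.\ for all dyadic $s$. It then holds for all $s$, by the argument following (\ref{max}). When a coupling of two laws attains their total variation distance, the laws of its two coordinates on the event of disagreement are the positive and the negative part of the difference. Thus a.s., for all $s$ and $g$,
\begin{equation}\label{exact}
\E\bigl\{\bigl(g(U(s))+g(W'(s))\bigr)I_{\theta_sU\ne\theta_sW'}\,\big|\,\mu_k\bigr\}=\int g(w(0))\,|\Gamma_k^s|(dw).
\end{equation}
In this coupling, let $\Pi_k(\mu_k,\cdot)$ be the conditional law of $(U,W')$ given $\mu_k$, and let $K_k(\mu_k,U;\cdot)$ be the conditional law of $W'$ given $(\mu_k,U)$.

\medskip
\emph{Step 3. All replacements.} Fix $n$, and let $W_n,W_{n+1},\dots$ be Brownian motions independent of $\F$. For $k=n,n-1,\dots,1$ in turn, draw $W_{k-1}$ from $K_k(\mu_k,U_k;\cdot)$, conditionally on $\F$ and on the paths already drawn.

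Suppose that $W_k$ is a Brownian motion independent of $\F_k$. Then the law of $U_k$ given $\F_{k-1}$ is that of $U$ given $\mu_k$. So the law of $(U_k,W_{k-1})$ given $\F_{k-1}$ is $\Pi_k(\mu_k,\cdot)$. Its second marginal is $\mathbb W_0$, hence $W_{k-1}$ is a Brownian motion independent of $\F_{k-1}$. By backward induction,
\begin{equation}\label{law}
\E\{I_F\,h(U_k,W_{k-1})\}=\E\Bigl\{I_F\int h\,d\Pi_k(\mu_k,\cdot)\Bigr\}
\end{equation}
for all $k\le n$, $F\in\F_{k-1}$ and bounded continuous $h$.

This defines probabilities $\PP_n$ on $\Omega\times\mathcal C^{\mathbb N}$. Their second marginals are tight, because each coordinate has law $\mathbb W_0$. For fixed $\omega$, $U_k$ is a continuous function of $W_k$. So (\ref{law}) holds for every $k$ under a stable limit point. It gives the required independence and, by (\ref{exact}), $J_k(s,g)=\int g(w(0))|\Gamma_k^s|(dw)$. Step 1 completes the proof of Lemma \ref{L1}. \qed

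\subsection{Proof of the inequality (\ref{main})}

Take $A=Q$. If $t<Q_N$, then $\tau(t)\le N$ and $B_{\tau(t)}(t)=S_{\tau(t)}$. Hence
$$S_{\tau(t)}-B(t)=\sum_{k=1}^N\bigl(B_k(t)-B_{k-1}(t)\bigr)I_{Q_{k-1}\le t}.$$
The function $f$ is subadditive, $f(0)=0$, and $\{k\le N\}\in\F_{k-1}$. By (\ref{hyb}), the left side of (\ref{main}) is therefore at most
$$\sum_{k\ge1}\E\Bigl\{I_{k\le N}\int_0^\infty J_k\bigl(s,f(|\cdot|)\bigr)ds\Bigr\}.$$
We conclude by (\ref{IQ}), since for $u>0$
\begin{equation}\label{int}
\int_0^\infty f(u\vee\sqrt s)\min\Bigl(\frac u{\sqrt s},\frac{u^3}{s^{3/2}}\Bigr)ds=2u^2f(u)+2\Psi_f(u)\le4\Psi_f(u).
\end{equation}
For $f(r)=r^\delta$ we have $\Psi_f(u)=|u|^{2+\delta}/(1-\delta)$. Theorem \ref{T1} is proved. \qed

\subsection{Proof of the inequalities (\ref{cont}) and (\ref{dds})}

Apply Theorem \ref{T1} to $X_k^n=M_{k2^{-n}}-M_{(k-1)2^{-n}}$, with quadratic variation $Q^n$. We get probabilities $\PP_n$ on $\Omega\times\mathcal C$ with marginals $\PP$ and $\mathbb W_0$. For every $m$, the quantity $\max_{k\le m2^n}|Q_k^n-[M]_{k2^{-n}}|$ tends to $0$ in probability (\cite{JS}, Theorem I.4.47). Pass to a subsequence along which these limits hold a.s.\ and $\PP_n$ converges stably to some $\widetilde\PP$. Under $\widetilde\PP$, the second coordinate $B$ is a Brownian motion.

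We may replace $T$ by $T\wedge m$ and $f(r)$ by $\min(f(r),mr,m)$, and use monotone convergence. So assume that $T$ is bounded and that $f$ is bounded and Lipschitz. Put
$$N_n=\lfloor2^nT\rfloor+1,\qquad\tau_n(t)=2^{-n}\inf\{k:\ Q_k^n>t\}.$$
Then $N_n$ is a stopping time of the discrete filtration, and $Q_{N_n}^n\to[M]_T$ a.s.

Fix a path. Discard $t=0$, the levels of the intervals of constancy of $[M]$, and the values $[M]_{s-}$ at jump times $s$; this is a countable set. For any other $t<[M]_\infty$ we have $[M]_s<t$ for $s<\tau(t)$ and $[M]_s>t$ for $s>\tau(t)$, so $\tau_n(t)\to\tau(t)$. If $M$ jumps at $\tau(t)$, then $[M]_{\tau(t)-}<t$, so $\tau_n(t)\ge\tau(t)$ for large $n$. In all cases $M_{\tau_n(t)}\to M_{\tau(t)}$.

For $L<\infty$ put
$$G(\omega,w)=\int_0^{[M]_T\wedge L}f(|M_{\tau(t)}-w(t)|)\,dt,$$
and define $G_n$ likewise with $Q^n_{N_n}$ and $\tau_n$. Then $\sup_w|G_n-G|\to0$ a.s.\ and boundedly, and $G$ is bounded and continuous in $w$. Hence
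$$\int G\,d\widetilde\PP=\lim_n\int G_n\,d\PP_n\le C\liminf_n\E\sum_{k\le N_n}\Psi_f(X_k^n).$$

The function $\Psi_f$ is continuous, at most $\|f\|_\infty u^2$, and $o(u^2)$ at $0$. For each $\varepsilon>0$, it is thus the sum of a continuous function vanishing near $0$ and a function bounded by $\varepsilon u^2$. Since $M$ is c\`adl\`ag and $Q_{N_n}^n$ converges, it follows that
$$\sum_{k\le N_n}\Psi_f(X_k^n)\longrightarrow\sum_{s\le T}\Psi_f(\Delta M_s)\quad\text{a.s.}$$
For an integer $m\ge T+1$, these sums are dominated by $\|f\|_\infty Q_{m2^n}^n$. The variables $Q^n_{m2^n}$ converge a.s.\ to $[M]_m$ and have the same expectation as their limit, so they are uniformly integrable. The expectations of the sums therefore converge. Letting $L\to\infty$ proves (\ref{cont}).

For $f=I_{(0,\infty)}$ we have $\Psi_f(u)=u^2$, which gives the upper bound in (\ref{dds}). For the lower bound, note that $M_{\tau(t)}$ is constant on each of the disjoint intervals $[[M]_{s-},[M]_s)$, of length $(\Delta M_s)^2$. Almost every Brownian path spends zero time at every level, because it has an occupation density. Theorem \ref{T2} is proved. \qed

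\subsection{Proof of Theorem \ref{T3}}

Extend the sequence to a stationary ergodic sequence indexed by $\mathbb Z$, with shift $\vartheta$, and take $\F_k=\sigma(X_i,\ i\le k)$. By stationarity and martingale convergence, it is still a martingale difference sequence. Define $S_k$ and $Q_k$ for $k\in\mathbb Z$ by their increments, with $S_0=Q_0=0$, and define $\tau(t)$ for all real $t$. Apply Lemma \ref{L1} with $A=Q$, and put
$$\lambda_k(s)=\E\bigl\{\min(|X_k|s^{-1/2},|X_k|^3s^{-3/2})\,\big|\,\F_{k-1}\bigr\}.$$
These functions are nonincreasing in $s$, and we choose $\lambda_k=\lambda_1\circ\vartheta^{k-1}$. By (\ref{IQ}) and (\ref{int}) with $f=1$,
\begin{equation}\label{lam}
\PP(D_k(s)|\F_{k-1})\le C\lambda_k(s),\qquad\int_0^\infty\E\lambda_1(s)\,ds=4\,\E X_1^2<\infty.
\end{equation}

\emph{The first family.} Let $c=\E X_1^2/2$ and $n>m$. Suppose that, for all $m<i\le n$, we have $Q_n-Q_{n-i}\ge ci$ and $D_{n-i+1}(ci)$ does not occur. Then $B(Q_n)=B_{n-m}(Q_n)$. Therefore
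$$\PP\bigl(B(Q_n)\ne B_{n-m}(Q_n)\bigr)\le\PP(-Q_{-i}<ci\text{ for some }i>m)+C\sum_{i>m}\E\lambda_1(ci).$$
The right side does not depend on $n$. It tends to $0$ as $m\to\infty$, by the ergodic theorem and (\ref{lam}). For fixed $m$,
$$|S_n-B_{n-m}(Q_n)|\le|S_n-S_{n-m}|+\sup_{s\le Q_n-Q_{n-m}}|W_{n-m}(s)|.$$
This is tight in $n$, because the laws of $S_n-S_{n-m}$, $Q_n-Q_{n-m}$ and $W_{n-m}$ do not depend on $n$.

\medskip
For the second family we need an elementary covering lemma.

\begin{lemma}\label{L2}
Let $\mathcal B\subset\mathbb R$ be a jointly measurable random set, determined by $(X_k)_{k\in\mathbb Z}$, such that $\mathcal B\circ\vartheta=\mathcal B-Q_1$. Put $\beta(\mathcal B)=\E\Leb(\mathcal B\cap[0,Q_1))$. Then, for every real $t$ and integer $L\ge1$,
$$\PP\bigl(\Leb(\mathcal B\cap[t-1,t])=1\bigr)\le\PP(Q_L\le1)+L\beta(\mathcal B).$$
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{L2}.} Let $F$ be the intersection of the event on the left with $\{Q_L>1\}$. If $\vartheta^j\omega\in F$, then $\mathcal B$ contains almost all of $Q_j+[t-1,t]$, and $Q_{j+L}>Q_j+1$. By the last inequality, a point lies in at most $L$ of these intervals. Hence
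$$\#\{0\le j<n:\ \vartheta^j\omega\in F\}\le L\,\Leb(\mathcal B\cap[t-1,Q_n+t]).$$
Divide by $n$ and apply the ergodic theorem to both sides. \qed

\medskip
\emph{The second family.} Fix $\varepsilon>0$, and choose $L$ with $\PP(Q_L\le1)\le\varepsilon$. Put
$$H_K(t)=\sum_{k\in\mathbb Z}\lambda_k(t-Q_{k-1})\,I_{t-Q_{k-1}\ge K}.$$
Shifting the $k$th term by $\vartheta^{1-k}$ gives
$$\E\int_0^{Q_1}H_K(t)\,dt=\E\sum_{k\in\mathbb Z}\int_{Q_{1-k}}^{Q_{2-k}}\lambda_1(s)I_{s\ge K}\,ds=\int_K^\infty\E\lambda_1(s)\,ds.$$
By Markov's inequality, we can choose $K\ge2$ so that $\mathcal B=\{u:\ H_{K-1}(u)>\varepsilon\}$ satisfies $L\beta(\mathcal B)\le\varepsilon$. We have $H_K(t)\le H_{K-1}(u)$ for $u\in[t-1,t]$. Lemma \ref{L2} thus gives $\PP(H_K(t)>\varepsilon)\le2\varepsilon$ for all $t$.

Let $t\ge K$ and $\kappa=\tau(t-K)$. The events
$$F_k=\Bigl\{Q_{k-1}\le t-K,\ \sum_{i=1}^k\lambda_i(t-Q_{i-1})\le\varepsilon\Bigr\}$$
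belong to $\F_{k-1}$. On $\{H_K(t)\le\varepsilon\}$ they occur for all $1\le k\le\kappa$. By (\ref{lam}),
$$\PP(B(t)\ne B_\kappa(t))\le2\varepsilon+C\,\E\sum_{k\ge1}I_{F_k}\lambda_k(t-Q_{k-1})\le C\varepsilon.$$
Each $W_k$ is independent of $\F_k$. So, given $\F_\kappa$, the variable $B_\kappa(t)-S_\kappa$ is centred normal with variance at most $K$.

It remains to bound $S_{\tau(t)}-S_\kappa$. Let $\mathcal B_x$ be the set of $u$ such that $v\mapsto S_{\tau(v)}$ oscillates by more than $x$ on $[u-K,u+1]$. By dominated convergence, $\beta(\mathcal B_x)\to0$ as $x\to\infty$. If $|S_{\tau(t)}-S_\kappa|>x$, then $[t-1,t]\subset\mathcal B_x$. By Lemma \ref{L2}, this has probability at most $2\varepsilon$ for large $x$, uniformly in $t$. Finally, $\sup_{0\le t\le K}|S_{\tau(t)}-B(t)|$ is finite a.s. Theorem \ref{T3} is proved. \qed

\subsection{Proof of the inequality (\ref{tail})}

Take $A=V$. By Jensen's inequality and (\ref{O}), $\sigma_{k-1}\le Y_{k-1}$ and $\E\{\rho_k^3|\F_{k-1}\}\le2Y_{k-1}\sigma_{k-1}^2$. Fix $t,x,y$. Put $s_k=t-V_{k-1}$ and, for $j\in\mathbb Z$, $r_j=2^jx$ and
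$$\Lambda_j=\{k\ge1:\ V_k<t,\ Y_{k-1}\le y,\ r_j^2<s_k\le4r_j^2\},\qquad T_j=\sum_{k\in\Lambda_j}\bigl(B_k(t)-B_{k-1}(t)\bigr).$$
Each $\Lambda_j$ is a finite interval of integers, and $\{k\in\Lambda_j\}\in\F_{k-1}$. By the definition of $\Lambda_j$ and by (\ref{IV}),
\begin{equation}\label{sc}
\sum_{k\in\Lambda_j}\sigma_{k-1}^2\le4r_j^2,\qquad J_k(s_k,g_{s_k})\le Cy\,\sigma_{k-1}^2r_j^{-3}\quad(k\in\Lambda_j).
\end{equation}
On $\{Y_{\nu(t)}\le y\}$ the $\Lambda_j$ partition $\{1,\dots,\nu(t)\}$, so that
\begin{equation}\label{dec}
S_{\nu(t)}-B(t)=\sum_{j\ge0}T_j+\sum_{j<0}T_j-W_{\nu(t)}(t-V_{\nu(t)}).
\end{equation}

By (\ref{sc}), $\PP(T_j\ne0)\le Cy/r_j$. The first sum in (\ref{dec}) therefore vanishes outside an event of probability at most $Cy/x$.

For the second sum, fix $j$ and put $L_k=\sum_{i\le k}X_iI_{i\in\Lambda_j}$. By Doob's inequality, $\E\sup_kL_k^2\le16r_j^2$. Suppose that $T_j\ne0$, and let $k'$ and $k''$ be the first and last $k\in\Lambda_j$ with $B_k(t)\ne B_{k-1}(t)$. By (\ref{hyb}),
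$$T_j=B_{k''}(t)-B_{k'-1}(t)=\bigl(L_{k''-1}+U_{k''}(s_{k''})\bigr)-\bigl(L_{k'-1}+W_{k'-1}(s_{k'})\bigr).$$
Hence, in all cases,
$$T_j^2\le2\sum_{k\in\Lambda_j}\Bigl(\bigl(L_{k-1}+U_k(s_k)\bigr)^2+\bigl(L_{k-1}+W_{k-1}(s_k)\bigr)^2\Bigr)I_{D_k(s_k)}.$$
Since $(l+z)^2\le2(l^2+s)g_s(z)$, we deduce from (\ref{sc}) that
$$\E T_j^2\le Cy\,r_j^{-3}\,\E\sum_{k\in\Lambda_j}\sigma_{k-1}^2(L_{k-1}^2+r_j^2)\le Cy\,r_j.$$
By Minkowski's inequality, $\|\sum_{j<0}T_j\|_2\le C\sqrt{yx}$. So the second sum exceeds $x/2$ in modulus with probability at most $Cy/x$.

Finally, the event $\{\nu(t)=k,\ Y_k\le y\}$ belongs to $\F_k$, and on it $t-V_k\le\sigma_k^2\le y^2$. Since $W_k$ is independent of $\F_k$, the last term of (\ref{dec}) exceeds $x/2$ in modulus on $\{Y_{\nu(t)}\le y\}$ with probability at most $2y/x$. Theorem \ref{T4} is proved. \qed

\subsection{Proof of Proposition \ref{P}}

Suppose that $R_n=S_n-B(n)$ is tight, and let $Z_n=B(n)-B(n-1)$. We first turn the tight difference into a coboundary, in the spirit of Schmidt \cite{Sc}. Take a weak limit point of the Ces\`aro means of the laws of the shifted sequences $(X_{m+k},Z_{m+k},R_{m+k})_k$, and extend it to $\mathbb Z$. Keeping the notation, we obtain a stationary sequence in which $(X_k)$ and $(Z_k)$ have their original laws and
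$$X_k-Z_k=R_k-R_{k-1}.$$
Moreover, $\E|R_0|$ is at most the supremum in (b). Put $S_n'=Z_1+\dots+Z_n$ and $\chi(u)=\E e^{iuX_1}$. For $j\ge1$ put $r=2^j$, $\ell=4^j$ and $\varepsilon_j=\chi(1/r)^\ell-e^{-1/2}$.

\medskip
(a) Let
$$\Theta_j=j^{-4}\sum_{b=1}^{j^4}\Bigl(e^{i(S_{b\ell}-S_{(b-1)\ell})/r}-e^{i(S'_{b\ell}-S'_{(b-1)\ell})/r}\Bigr).$$
Each of the two averages has independent terms, so $\|\Theta_j-\varepsilon_j\|_2\le2j^{-2}$. Also
$$|\Theta_j|\le2j^{-4}\sum_{b=0}^{j^4}\min(2,|R_{b\ell}|/r).$$
For $b\le j^4$, Chebyshev's inequality gives $\PP(|R_{b\ell}-R_0|>rj^3)\le4j^{-2}$. Choose $K$ with $\PP(|R_0|\le K)\ge1/2$. Integrating over this event and using stationarity, we get
$$|\varepsilon_j|\le Cj^{-2}+C\,\PP\bigl(2^jj^{-2}<|R_0|\le K+2^jj^3\bigr).$$
A large number $2^u$ lies in the $j$th of these intervals only if $|j-u|=O(\log u)$. Hence $\sum_jj^{-1/2}|\varepsilon_j|<\infty$.

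We finish as in Heyde's study of such series \cite{He}. Let $\widetilde X=X_1-X_2$. Taking logarithms in $|\chi(1/r)|^{2\ell}=e^{-1}+O(|\varepsilon_j|)$ gives
$$\ell\,\E\Bigl\{\cos\frac{\widetilde X}r-1+\frac{\widetilde X^2}{2r^2}\Bigr\}=\ell\bigl(|\chi(1/r)|^2-1\bigr)+1=O(|\varepsilon_j|+4^{-j}).$$
The left side is at least $\frac14\E\{\widetilde X^2I_{|\widetilde X|\ge3r}\}$. Summing with the weights $j^{-1/2}$ proves the moment condition for $\widetilde X$. It follows for $X_1$ by Fubini's theorem.

\medskip
(b) Suppose that the supremum is finite. Then the construction above applies, $\E|R_0|<\infty$, and the variables $R_\ell-R_0$ are uniformly integrable. So, as $j\to\infty$,
$$r\varepsilon_j=r\,\E\bigl\{e^{iS'_\ell/r}\bigl(e^{i(R_\ell-R_0)/r}-1\bigr)\bigr\}=i\,\E\bigl\{e^{iS'_\ell/r}(R_\ell-R_0)\bigr\}+o(1).$$
Approximate $\E\{R_0|Z_k,\ k\in\mathbb Z\}$ in $L^1$ by bounded functions of finitely many $Z_k$. This shows that $\E\{e^{iS'_\ell/r}R_0\}\to e^{-1/2}\E R_0$. After a shift by $\ell$, the same argument gives the same limit for $\E\{e^{iS'_\ell/r}R_\ell\}$. Thus $r\varepsilon_j\to0$. But the Taylor expansion of $\chi$ gives $r\varepsilon_j\to-\frac i6e^{-1/2}\E X_1^3\ne0$, a contradiction. \qed

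\end{document}
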